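# High-Dimensional Optimal Transport with Bounded Densities in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time approximation scheme for optimal transport between two distributions on $\mathbb R^d$ whose densities relative to a log-concave reference can be evaluated and are bounded by $M$. The reference may be the Gaussian or the uniform distribution on the cube, and the densities need no smoothness or convexity. We first introduce the hub tree, a random tree in which source and target points meet through Gaussian noise, and we compute a matching on it by a local auction. We then round the matching by a causal coupling that cancels the noise. The resulting algorithm turns one source sample into one exact target sample. For the Gaussian and the cube, its $L^p$ cost is at most $W_p+\varepsilon\sqrt{\log M}$, and its expected running time is $\mathrm{poly}(d)\,M^{\mathrm{poly}(1/\varepsilon)}$. Earlier polynomial-time transport in this model attains the Knothe–Rosenblatt cost, which can exceed the optimum by a constant even when $M=2$. Finally, we estimate $W_p$ and evaluate a nearly optimal adversarially robust classifier with a number of density queries that is independent of $d$.

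## 1 Introduction

Optimal transport (OT) is a standard tool for comparing distributions and mapping one to another in machine learning. It also determines the smallest error that a binary classifier can achieve under adversarial perturbations (Bhagoji et al., 2019; Pydi and Jog, 2020). In these applications the dimension $d$ is large.

The usual approach replaces each distribution by $n$ samples and solves a discrete problem. Its error decays as $n^{-\Theta(1/d)}$, and no estimator based on samples does essentially better in the worst case (Chizat et al., 2020; Niles-Weed and Rigollet, 2022). Entropic regularization gives the rate $n^{-1/2}$, but with constants that are exponential in $d$ when the regularization is small (Genevay et al., 2019).

Beigi et al. (2025) introduce *algorithmic transport*, in which an algorithm has oracle access to the distributions and must map one source sample to one target sample in $\mathrm{poly}(d)$ time. They ask how to do this at small or optimal cost. For a product source they attain the cost of the Knothe–Rosenblatt (KR) coupling. In their main application, the source is Gaussian and the target is the Gaussian conditioned on a set of measure $1/M$. There the KR cost meets the worst-case bound of Talagrand (1996), but it can be far from the optimum for the given set. This leaves the following question.

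> *Can transport of nearly optimal cost be computed in time polynomial in the dimension, for densities with no smoothness or convexity?*

The difficulty is that a random perturbation with variance $s$ per coordinate moves a point by about $\sqrt{sd}$, while it advances only about $\sqrt s$ in any useful direction. We therefore use a noisy copy of the input only as a meeting point for source and target mass. Given the meeting point, we couple the two conditional distributions again, so that the noise cancels.

We answer the question affirmatively for densities that are bounded relative to a log-concave reference. Our contributions are the following.

1. We reformulate OT as a matching problem on a random tree. A local auction computes a matching and approximate dual potentials with a number of queries independent of $d$.
2. We round the matching to a transport with exactly the required marginals. For any nondecreasing cost of the Euclidean distance that rises from $0$ to $1$, it is optimal up to a factor $1+\varepsilon$ in distance and an additive $\varepsilon$ in cost.
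3. We deduce approximation schemes for Wasserstein distances and for the optimal adversarially robust classifier.

Section 2 states the model and the main theorem. Section 3 develops the matching reformulation, and Section 4 gives the transport algorithm. Section 5 contains the applications, and Section 6 concludes. Related literature and all proofs appear in the appendix.

*Notation.* Let $[K]=\{1,\dots,K\}$ and $x_{<i}=(x_1,\dots,x_{i-1})$. The Euclidean norm is $\|\cdot\|$, and $\varphi_s$ is the density of $N(0,sI_d)$. For a probability density $\nu$, define
$$\nu_s=\nu*\varphi_s,\qquad \nu_{s,z}(x)=\frac{\nu(x)\varphi_s(z-x)}{\nu_s(z)},\qquad \nu^{\eta}(x)=\sup_{\|v\|_\infty\le\eta}\nu(x+v).$$
Log-concave densities are taken upper semicontinuous. Algorithms use real arithmetic and exact uniform, Gaussian and Poisson variables.

## 2 The Algorithmic Transport Model

A *cost* is a nondecreasing, left-continuous function $c:[0,\infty)\to[0,1]$ with $c(0+)=0$ and $c(\infty)=1$. Examples are $\min\{1,(r/\rho)^p\}$ and $\mathbf 1\{r>\rho\}$. The algorithm knows the generalized inverse of $c$. We write
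$$\mathcal T_c=\inf_{X\sim\mathbb P,\;Y\sim\mathbb Q}\mathbb E\,c(\|X-Y\|),\qquad c_\varepsilon(r)=c\Big(\frac r{1+\varepsilon}\Big).$$

**Definition 1 (Algorithmic Transport, Beigi et al., 2025).** A transport from $\mathbb P$ to $\mathbb Q$ is a randomized algorithm whose output $Y$ has law exactly $\mathbb Q$ when its input $X$ has law $\mathbb P$. ◇

**Assumption 1.**

1. The reference $\nu$ is a log-concave probability density on $\mathbb R^d$. We have $\mathbb P=f\nu$ and $\mathbb Q=g\nu$, where $f,g$ are measurable, take values in $[0,M]$ for a known $M\ge2$, and can be evaluated.
2. An oracle samples from $\nu$ and from $\nu_{s,z}$, conditionally on any given prefix $x_{<i}$.
3. We know $\eta_0,D>0$ such that $\int\nu^{\eta_0}\le2$ and $\int\|x\|^2\nu(x)\,dx\le D^2$. Put $\kappa=\max\{d,D/\eta_0\}$.

A *query* is an evaluation of $f$ or $g$, or a call to the sampling oracle. Parts 2 and 3 concern only the reference. The constants in part 3 always exist, by dominated convergence, because a log-concave density is almost everywhere continuous and has exponential tails.

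We call $\nu$ *standard* if it is $N(0,I_d)$ or uniform on $[0,1]^d$. In these cases the oracle draws independent Gaussian, truncated Gaussian or uniform coordinates. We take $\eta_0=1/(3d)$ and $D=\sqrt d$, so that $\kappa=3d^{3/2}$.

**Theorem 1 (Approximation Scheme).** Under Assumption 1, let $c$ be a cost, let $\varepsilon,\delta\in(0,1)$, and put $N=(M/\varepsilon)^{C\varepsilon^{-4}}$ for a sufficiently large absolute constant $C$.

1. There is a transport from $\mathbb P$ to $\mathbb Q$, with expected running time $\mathrm{poly}(\kappa)\,N$, such that
$$\mathbb E\,c_\varepsilon(\|X-Y\|)\le\mathcal T_c+\varepsilon .$$
2. There is an estimator $\widehat v$ that makes at most $N\log(2/\delta)$ queries in expectation and satisfies, with probability at least $1-\delta$,
$$\mathcal T_{c_\varepsilon}-\varepsilon\le\widehat v\le\mathcal T_c+\varepsilon .$$

Appendix B.5 derives Theorem 1 from the results of the next two sections. Neither bound on the complexity depends on the length scale of $c$.

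**Example 1 (Parity).** Let $\mathbb P=N(0,I_d)$, and let $\mathbb Q$ be $\mathbb P$ conditioned on $\prod_i x_i>0$, so that $M=2$. The KR coupling fixes the first $d-1$ coordinates and maps the last one to a half-Gaussian. Its squared cost is at least $2/\pi$. In contrast, when the parity is wrong we can flip the sign of the coordinate of smallest magnitude. This shows that $W_2^2=\mathcal O(d^{-2})$. We return to this example in Section 5. ♣

## 3 Matching Reformulation for Optimal Transport

Fix an integer $J\ge2$ and define
$$\tau=1/J,\quad L=\log(50J^7M),\quad A=e^{(J^2+2J)L},\quad \Lambda=J^3A,\quad \Delta=\lceil 2J^2\Lambda M\rceil .$$
Put $w_0=0$. For $j\in[J-1]$, define a weight, a radius and a noise level by
$$w_j=j\tau,\qquad r_j=\max\{r:c(r)\le1-w_j\}\in(0,\infty),\qquad s_j=\frac{r_j^2}{8J^2L}.$$

### 3.1 The Hub Tree

**Definition 2 (Hub Tree).** The vertices of the tree are *sources* and *targets*, labeled by points of $\mathbb R^d$, and *hubs*, labeled by pairs $(j,z)\in[J-1]\times\mathbb R^d$. Starting from a root $o$, each vertex receives children independently.

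- A source or target with label $x$ receives, for every $j$, a Poisson process of hubs $(j,z)$ with intensity $\Lambda\varphi_{s_j}(z-x)\,dz$.
- A hub $(j,z)$ receives a Poisson process of sources with intensity $\Lambda f\nu_{s_j,z}$, and an independent Poisson process of targets with intensity $\Lambda g\nu_{s_j,z}$.

Edges of the tree are called *links*. A link is *kept* if both its endpoints have degree at most $\Delta$. The bipartite graph $G$ joins a source and a target by an *edge* $e$ of weight $w(e)=w_j$ whenever they have kept links to a common hub $(j,z)$. ◇

We write $\mathbb E_{\rm s}$ for expectation when the root is a source drawn from $\mathbb P$, and $\mathbb E_{\rm t}$ when it is a target drawn from $\mathbb Q$. We write $\mathbb E_j$ when it is a hub $(j,z)$ with $z\sim\nu_{s_j}$.

The graph $G$ has maximum degree at most $\Delta^2$. We generate children only when they are needed. For example, the source children of a hub are obtained by drawing $\mathrm{Poisson}(\Lambda M)$ points from $\nu_{s_j,z}$ and retaining each point $x$ with probability $f(x)/M$.

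### 3.2 Local Auction

We maintain a matching in $G$, initially empty, and a price $\mathsf p(\mathsf y)$ for every target, initially zero. The *utility* of a source $\mathsf x$ is
$$\mathsf u(\mathsf x)=\max\Big\{0,\ \max_{e=(\mathsf x,\mathsf y)\in G}\big[w(e)-\mathsf p(\mathsf y)\big]\Big\}.$$
A source is *active* if it is unmatched and has positive utility. The *demand graph* consists of the edges that attain the utility of an active source. One round has three steps.

1. Give the demand edges fresh independent uniform ranks.
2. Define the procedure $\mathrm{Test}(e)$ as follows. It calls itself on the adjacent demand edges of lower rank, in increasing order of rank. It returns false as soon as one of these calls returns true, and otherwise returns true. An edge *wins* if its test returns true within $B=3J\Delta^6$ calls in total.
3. Add every winning edge to the matching, remove the previous matching edge at its target, and raise the price of that target by $\tau$.

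The edges whose tests return true form the greedy maximal matching of the demand graph, so the winning edges are disjoint. We stop after a number of rounds that is uniform on $\{0,\dots,2J^2-1\}$ and independent of everything else. For the final state, define
$$\bar{\mathsf u}=\mathbb E_{\rm s}\mathsf u(o),\qquad \bar{\mathsf p}=\mathbb E_{\rm t}\mathsf p(o),\qquad V=\mathbb E_{\rm s}\big[\text{weight of the matching edge at }o\big],$$
where an unmatched root contributes zero to $V$.

**Proposition 1 (Guarantees of the Auction).** We have $\bar{\mathsf u}+\bar{\mathsf p}\le V+3\tau$. The final state of a vertex and of its neighbors along kept links can be computed in expected time $d\,(JM)^{\mathcal O(J^4)}$, using $(JM)^{\mathcal O(J^4)}$ expected queries. These bounds are uniform in the labels.

The proof is in Appendix B.2.

### 3.3 Approximate Duality

For a hub $\mathsf h$, let $a(\mathsf h)$ be the smallest final utility of a source with a kept link to $\mathsf h$. Let $b(\mathsf h)$ be the smallest final price of such a target. An empty minimum equals $1$. Define the potentials
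$$\alpha_j(z)=\mathbb E[a(o)\mid o=(j,z)],\qquad \beta_j(z)=\mathbb E[b(o)\mid o=(j,z)].$$
The definition of utility gives
$$\alpha_j(z)+\beta_j(z)\ge w_j.\tag{1}$$

**Theorem 2 (Approximate Duality).**

1. Let $(X,X',I)$ be random, with $X\sim\mathbb P$, $I\in\{0,\dots,J-1\}$, and $\|X'-X\|\le r_I/2$ whenever $I\ge1$. Let $\xi\sim N(0,I_d)$ be independent of them. Then
$$\mathbb E\big[\alpha_I(X'+\sqrt{s_I}\,\xi);\ I\ge1\big]\le\bar{\mathsf u}+4\tau .$$
The same holds with $(\mathbb Q,\beta,\bar{\mathsf p})$ in place of $(\mathbb P,\alpha,\bar{\mathsf u})$.
2. We have $1-V\le\mathcal T_c+12\tau$.

The proof is in Appendix B.3. By part 2, it would suffice to transport each pair matched at level $j$ over a distance of about $r_j$. Matched labels can be about $\sqrt{ds_j}$ apart, however, so the matching must be rounded.

## 4 Algorithm for Computing the Transport

### 4.1 Conditional Distributions at a Hub

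Grow the tree from a source $X\sim\mathbb P$. Let $(I,Z)$ be the label of the hub through which the root is matched, with $(I,Z)=(0,0)$ if it is unmatched. Let $\mathbb P_{j,z}$ be the law of $X$ given $(I,Z)=(j,z)$. Define $\mathbb Q_{j,z}$ in the same way from a target root.

Appendix B.4 shows that $(I,Z)$ has the same law in the two experiments. It also shows how to sample $\mathbb P_{j,z}$ and $\mathbb Q_{j,z}$ exactly, conditionally on a prefix. We may therefore use any coupling of these two conditional distributions.

### 4.2 Causal Rounding

We apply the rank-matching procedure of Beigi et al. (2025) to $\mathbb P_{I,Z}$ and $\mathbb Q_{I,Z}$. Given the hub, this coupling is causal: $Y_i$ depends on the input only through $X_1,\dots,X_i$. The hub itself depends on the whole input.

**Algorithm 1 (Transport through a hub).** The input is $X\sim\mathbb P$ and a batch size $n$.

1. Grow the tree from the source $X$, compute $(I,Z)$, and discard the tree.
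2. For $i=1,\dots,d$:
   - Draw $n-1$ samples of coordinate $i$ from $\mathbb P_{I,Z}$ given the prefix $X_{<i}$. Let $k$ be the rank of $X_i$ among these samples and itself.
   - Draw $n$ samples of coordinate $i$ from $\mathbb Q_{I,Z}$ given the prefix $Y_{<i}$. Let $Y_i$ be the $k$-th smallest.
3. Return $Y$.

**Theorem 3 (Guarantees of Causal Rounding).** Under Assumption 1, let $\iota\in(0,1)$ and $n=\lceil(Jd(\Lambda M+5\kappa)/\iota)^3\rceil$.

1. Algorithm 1 is a transport from $\mathbb P$ to $\mathbb Q$. Its expected running time is $\mathrm{poly}(\kappa/\iota)\,(JM)^{\mathcal O(J^4)}$.
2. There is an event $\mathcal E$ of probability at least $1-\iota$ such that, for all $j\in[J-1]$ and $v\ge0$,
$$\Pr\big(\mathcal E,\ I=j,\ \|X-Y\|^2>(1+\tau)^2(1+v)\,r_j^2\big)\le\tau^2e^{-v}.\tag{2}$$
If $\nu$ is standard, then (2) also holds for $j=0$, with $r_0=\sqrt{8L}$.

The proof is in Appendix B.4.

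**Remark 1 (Dependence on $M$ and Normalization).** A polynomial dependence on $M$ is necessary. If $\mathbb Q$ is uniform on an unknown one of $M$ equal slabs of the cube, producing a single sample takes $\Omega(M)$ queries.

The algorithms use $f$ and $g$ only to toss coins with biases $f/M$ and $g/M$. An error $\zeta$ in these biases changes the run with probability at most $\zeta$ times the expected number of tosses. Thus, if $\mathbb Q=\nu(\cdot\mid S)$ with $\nu(S)\ge1/M$ unknown, membership queries and a Monte Carlo estimate of $\nu(S)$ suffice, up to an inverse-polynomial error in total variation. ♣

## 5 Applications

### 5.1 Wasserstein Distances

Let $W_p=\inf(\mathbb E\|X-Y\|^p)^{1/p}$, where the infimum is over couplings of $\mathbb P$ and $\mathbb Q$.

**Corollary 1 (Wasserstein Transport and Estimation).** Fix $p\in[1,\infty)$, and suppose that Assumption 1 holds with a standard reference. For every $\varepsilon\in(0,1)$, there is a transport with expected running time $\mathrm{poly}(d)\,M^{\mathrm{poly}(1/\varepsilon)}$ such that
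$$(\mathbb E\|X-Y\|^p)^{1/p}\le W_p+\varepsilon\sqrt{\log M}.$$
Moreover, $W_p$ can be estimated within $\varepsilon\sqrt{\log M}$, with probability $1-\delta$, using $M^{\mathrm{poly}(1/\varepsilon)}\log(2/\delta)$ expected queries. The polynomials depend only on $p$.

The error is additive. Rescaling $\varepsilon$ gives absolute error $\varepsilon$ in time polynomial in $d$ and quasi-polynomial in $M$.

**Example 1 (Revisited).** Using only the membership oracle of the parity set, Corollary 1 achieves squared cost $(\varepsilon+\mathcal O(1/d))^2$ in $\mathrm{poly}(d)$ time for each fixed $\varepsilon$. The KR cost stays at least $2/\pi$. ♣

### 5.2 Adversarially Robust Classification

Let $\mathbb P$ and $\mathbb Q$ be the distributions of two equally likely classes, labeled $0$ and $1$. A randomized classifier is a Borel function $h:\mathbb R^d\to[0,1]$ that gives the probability of predicting $1$. Its adversarial risk at radius $r>0$ is
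$$\mathcal R_r(h)=\tfrac12\,\mathbb E_{X\sim\mathbb P}\sup_{\|x-X\|\le r}h(x)+\tfrac12\,\mathbb E_{Y\sim\mathbb Q}\sup_{\|y-Y\|\le r}\big(1-h(y)\big).$$
Let $\mathcal R_r^*$ be the infimum over all classifiers, with no computational restriction.

**Corollary 2 (Nearly Optimal Robust Classifier).** Under Assumption 1, for every $r>0$ and $\varepsilon\in(0,1)$ there is a randomized classifier $h$ with
$$\mathcal R_r(h)\le\mathcal R^*_{(1+\varepsilon)r}+\varepsilon .$$
Each prediction takes $N$ expected queries and $\mathcal O(dN)$ expected time, with $N$ as in Theorem 1.

Both corollaries are proved in Appendix B.5.

## 6 Conclusion

A bound on two densities relative to a log-concave reference suffices for nearly optimal transport in time polynomial in the dimension. The same construction estimates the transport cost and gives a nearly optimal robust classifier with dimension-free query complexity. The exponent of $M$ in our bounds grows with $1/\varepsilon$, so the algorithms are not practical as stated. We leave open whether a fully polynomial scheme exists, and whether the error in Corollary 1 can be made purely multiplicative.

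# Appendix

## A Related Literature

*On high-dimensional transport.* Recent work on estimating transport distances from samples includes Jacobs and Phillips (2026) and Kato and Wang (2026). Our access model is stronger, because it allows density queries. The closest work is Beigi et al. (2025), which builds on the computational concentration results of Etesami et al. (2020). We take from it the model, the rank-matching step, and sequential rejection sampling. Its general theorem also covers sequentially samplable targets with unbounded density, which ours does not. For bounded densities, we replace the KR cost by the optimal cost and allow a source that is not a product.

*On local algorithms for matching.* Local simulation of random greedy matching is due to Nguyen and Onak (2008). Its polynomial query bound is due to Yoshida et al. (2012), and our proof of Lemma 2 follows the martingale argument of Dalirrooyfard et al. (2024). The auction goes back to Bertsekas (1988). Its analysis through rounds of maximal matchings follows Assadi et al. (2021) and Liu et al. (2023). Optimization on Poisson trees and the rerooting identity come from Aldous and Steele (2004) and Aldous and Lyons (2007).

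*On Gaussian noise and geometry.* Sampling from $\nu_{s,z}$ is the restricted Gaussian oracle of Lee et al. (2021). Kothari et al. (2014) and Neeman (2014) use noise to test surface area with a dimension-free number of queries. The midpoint argument in Appendix B.4 adapts the transport proof of the Brunn–Minkowski inequality (Knothe, 1957) and the use of its functional form for concentration (Maurey, 1991).

*On robust classification.* The classifier in Corollary 2 is a form of randomized smoothing (Cohen et al., 2019), applied to a potential computed by the auction. Bubeck et al. (2019) show that robust learning can be computationally hard for general distributions. Lange et al. (2026) study agnostic robust learning under distributional assumptions.

## B Proofs

### B.1 Two Auxiliary Lemmas

We regard the ranks and the stopping round as part of the tree $\mathsf T$. Functions of the tree are measurable and invariant under isomorphisms. Put $\mathbf E=\mathbb E_{\rm s}+\mathbb E_{\rm t}+\sum_j\mathbb E_j$. Let $\mathsf T_{x,j,z}$ be obtained by linking the roots of two independent trees, grown from a source $x$ and from a hub $(j,z)$. These two vertices are distinguished, and the auction is run on the joined tree.

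**Lemma 1 (Rerooting).** Let $F\ge0$ be a function of a tree and two of its vertices. Then
$$\mathbb E_{\rm s}\sum_{\mathsf h\sim o}F(\mathsf T,o,\mathsf h)=\sum_j\iint\mathbb E\,F(\mathsf T_{x,j,z})\,\Lambda\,\mathbb P(dx)\,\varphi_{s_j}(z-x)\,dz,\tag{3}$$
and the same holds for targets. Moreover,
$$\mathbf E\sum_{\mathsf v}F(\mathsf T,o,\mathsf v)=\mathbf E\sum_{\mathsf v}F(\mathsf T,\mathsf v,o).\tag{4}$$

*Proof.* Mecke's formula (Last and Penrose, 2017, Theorem 4.1) states that a Poisson process $\Pi$ of intensity $\lambda$ satisfies
$$\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\int\mathbb EF(x,\Pi+\delta_x)\,\lambda(dx).$$
Applying it to the children of the root, marked by their subtrees, gives (3).

Let $\mathfrak r$ be the measure of the root label under $\mathbf E$, and let $K$ be the offspring intensity kernel. The identity
$$\mathbb P(dx)\,\Lambda\varphi_{s_j}(z-x)\,dz=\nu_{s_j}(z)\,dz\;\Lambda f(x)\nu_{s_j,z}(x)\,dx$$
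and its analogue for targets show that $\mathfrak r(d\mathsf v)K(\mathsf v,d\mathsf v')$ is symmetric. Apply Mecke's formula $k$ times. The sum over vertices at depth $k$ becomes an integral against
$$\mathfrak r(d\mathsf v_0)K(\mathsf v_0,d\mathsf v_1)\cdots K(\mathsf v_{k-1},d\mathsf v_k),$$
with an independent tree grown from every vertex of the path. This measure is invariant under reversing the path. Summing over $k$ proves (4). ∎

A *chain* is a sequence of edges $e_0,\dots,e_k$, with $k\ge0$, in which $\mathrm{Test}(e_i)$ directly calls $\mathrm{Test}(e_{i-1})$ for each $i\ge1$. The total number of calls in $\mathrm{Test}(e)$, including the first, equals the number of chains that end at $e$.

**Lemma 2 (Greedy Queries).** In a fixed graph of maximum degree at most $\Delta^2$ with independent uniform ranks, the expected number of chains that start at a given edge is at most $1+2\Delta^2$.

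*Proof.* It suffices to show that at most one chain, in expectation, starts with a given adjacent pair $(e_0,e_1)$.

Suppose first that the graph is finite, and reveal its edges in increasing order of rank. Call an edge *free* if it is unrevealed and is not adjacent to a revealed edge of the greedy matching. When $e$ is revealed, the edges that directly call $e$ are exactly its neighbors that were free just before.

Consider sequences $(e_0,e_1,\dots,e_k)$ with $k\ge1$ that start with the given pair. Call such a sequence *complete* if it is a chain and $e_{k-1}$ is revealed. Call it *pending* if the following hold:

- $(e_0,\dots,e_{k-1})$ is a chain in which exactly the last edge is unrevealed;
- $e_k$ is a free neighbor of $e_{k-1}$.

Initially there is one pending sequence and no complete one.

Fix a pending sequence, and let $q$ be the number of free neighbors of $e_k$ other than $e_{k-1}$. If $e_{k-1}$ is revealed next, the sequence becomes complete and at most $q$ extensions of it become pending. New pending or complete sequences arise only in this way. If $e_k$ or one of the $q$ neighbors is revealed next, then $e_k$ ceases to be free and the sequence is lost. Any other choice leaves it pending.

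The next edge is uniform among the unrevealed edges. Hence the number of pending or complete sequences is a supermartingale. Its final value is the number of chains under consideration, which proves the claim.

In an infinite graph, a path of $k$ steps with decreasing ranks starts at a given edge with probability at most $(2\Delta^2)^k/k!$. Thus every test almost surely involves finitely many edges. Every chain is then a chain in all sufficiently large members of an exhaustion by finite subgraphs, and Fatou's lemma gives the same bound. ∎

### B.2 Proof of Proposition 1 in Section 3.2

**Step 1. Invariants.** Prices and utilities are multiples of $\tau$. Prices never decrease, so utilities never increase. A winning edge has $w(e)-\mathsf p(\mathsf y)\ge\tau$ before its price is raised, so prices and utilities stay in $[0,1]$.

A matched target remains matched, so every unmatched target has price zero. The price of a target does not change while its matching edge stays the same. Hence every matching edge $e=(\mathsf x,\mathsf y)$ satisfies
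$$w(e)\ge\mathsf u(\mathsf x)+\mathsf p(\mathsf y)-\tau.\tag{5}$$

**Step 2. Truncated tests.** Fix a round. Call a demand edge *long* if its test needs more than $B$ calls. By (4), the expected number of chains ending at an edge of the source root equals the expected number starting at such an edge. The ranks are fresh, so Lemma 2 bounds this by $\Delta^2(1+2\Delta^2)\le3\Delta^4$. The expected number of long edges at the source root is therefore at most $3\Delta^4/B$.

Call a source *spoiled* if it is adjacent in $G$ to the target of a long edge. Each long edge spoils at most $\Delta^2$ sources. By (4), the source root is spoiled with probability at most $3\Delta^6/B=\tau$.

**Step 3. Progress.** Consider an active source that is not spoiled and has no winning edge. None of its edges belongs to the greedy matching. By maximality, every target it demands is covered by a greedy edge. That edge is not long, so it wins. All the demanded prices rise, and the utility of the source falls by $\tau$.

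The utility of a source falls at most $J$ times. By (4), the expected total number of wins at the source root equals that at the target root. The latter is at most $J$, since each win raises the price by $\tau$. Summing over $2J^2$ rounds and averaging, the source root is active in the final state with probability at most
$$\frac{J+J+2J^2\tau}{2J^2}=2\tau .$$

Now take the expectation of (5) over matched source roots. By (4), the price term equals $\bar{\mathsf p}$. Unmatched inactive sources have zero utility, so the utility term is at least $\bar{\mathsf u}-2\tau$. This proves $V\ge\bar{\mathsf u}+\bar{\mathsf p}-3\tau$.

**Step 4. Complexity.** To *expand* a vertex is to generate its children. Given everything generated earlier, this takes $\mathcal O(\Delta)$ expected queries and $\mathcal O(d\Delta)$ expected time. Children and ranks are stored once they are generated. Listing the edges of $G$ at a vertex takes $\mathcal O(\Delta^2)$ expansions.

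The matching edge and price of a vertex after a round are determined by its previous state and by the winning edges at that vertex and at its previous partner. Finding these takes at most $2\Delta^2$ tests, each stopped after $B$ calls. Each call checks at most $2\Delta^2$ edges for membership in the demand graph. Each check uses the previous states of at most $\Delta^2+1$ vertices.

Since $B\le3\Delta^7$, one round multiplies the work by $\Delta^{\mathcal O(1)}$. There are fewer than $2J^2$ rounds, and $\Delta=(JM)^{\mathcal O(J^2)}$. The number of expansions and other operations is thus at most $(JM)^{\mathcal O(J^4)}$. The same argument applies to $\mathsf T_{x,j,z}$. ∎

### B.3 Proof of Theorem 2 in Section 3.3

**Part 1.** On $\{I\ge1\}$, put $Z=X'+\sqrt{s_I}\,\xi$, and define
$$\mathcal G=\{I\ge1,\ \varphi_{s_I}(Z-X')\le A\,\varphi_{s_I}(Z-X)\}.$$
Given $(X,X',I)$, the logarithm of $\varphi_{s_I}(Z-X')/\varphi_{s_I}(Z-X)$ has law $N(\sigma^2/2,\sigma^2)$, where
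$$\sigma^2=\|X'-X\|^2/s_I\le2J^2L.$$
Since $\sigma^2/2+\sigma\sqrt{2L}\le\log A$, we obtain $\Pr(I\ge1,\mathcal G^c)\le e^{-L}\le\tau$.

On $\mathcal G\cap\{I=j\}$, the pair $(X,Z)$ has a density $\chi_j\le A/\Lambda=\tau^3$ with respect to $\Lambda\,\mathbb P(dx)\varphi_{s_j}(z-x)\,dz$. Put the flow $\chi_j(x,z)$ on every link between a source $x$ and a hub $(j,z)$, whether kept or not. Let $\ell(\mathsf v)$ be the total flow on the links at $\mathsf v$. The formulas for the mean and variance of a Poisson sum give two facts.

- At a source root with label $x$, the load $\ell(o)$ has mean $\Pr(\mathcal G\mid X=x)\le1$ and variance at most $\tau^3$.
- At a hub root $(j,z)$, the load has mean $m_j(z)$ and variance at most $\tau^3m_j(z)$, where $m_j\nu_{s_j}$ is the density of $Z$ on $\mathcal G\cap\{I=j\}$.

Since $0\le a\le1$, the second fact and the Cauchy–Schwarz inequality give
$$\mathbb E[\alpha_I(Z);\mathcal G]=\sum_j\mathbb E_j[a(o)m_j(z)]\le\sum_j\mathbb E_j[a(o)\ell(o)]+\sum_j\sqrt{\tau^3\Pr(I=j)}.$$
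The last sum is at most $\sqrt{J\tau^3}=\tau$.

Along a kept link from a source $\mathsf x$ to a hub $\mathsf h$, we have $a(\mathsf h)\le\mathsf u(\mathsf x)$. In $\mathsf T_{x,j,z}$, the number of other links at each distinguished vertex has mean at most $J\Lambda M$. By Markov's inequality, the distinguished link fails to be kept with probability at most $2J\Lambda M/\Delta\le\tau$. By (3), the links at a source root that are not kept carry expected flow at most $\tau$.

Rerooting by (4) and using the first fact, we get
$$\sum_j\mathbb E_j[a(o)\ell(o)]\le\mathbb E_{\rm s}[\mathsf u(o)\ell(o)]+\tau\le\bar{\mathsf u}+\mathbb E_{\rm s}(\ell(o)-1)_++\tau\le\bar{\mathsf u}+2\tau .$$
Adding the errors gives $\bar{\mathsf u}+4\tau$. The proof for targets is identical.

**Part 2.** Take any coupling $(X,Y)$ of $\mathbb P$ and $\mathbb Q$, and set
$$I=\min\big\{J-1,\ \lfloor J(1-c(\|X-Y\|))\rfloor\big\}.$$
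Then $w_I\ge1-c(\|X-Y\|)-\tau$, and $\|X-Y\|\le r_I$ whenever $I\ge1$. Apply both versions of part 1 with the midpoint $X'=(X+Y)/2$. By (1) and Proposition 1,
$$1-\mathbb E\,c(\|X-Y\|)-\tau\le\mathbb E\,w_I\le\bar{\mathsf u}+\bar{\mathsf p}+8\tau\le V+11\tau .$$
Taking the infimum over couplings proves the claim. ∎

### B.4 Proof of Theorem 3 in Section 4.2

**Step 1. Exact marginals.** Apply (4) to the indicator that a source is matched to a target through a hub whose label lies in a given set. This shows that $(I,Z)$ has the same law on $\{I\ge1\}$ for a source root and for a target root. Both laws have total mass one, so they also agree on $\{I=0\}$.

Let $\mathcal F_{i-1}$ be generated by $(I,Z)$, $X_{<i}$, and the samples drawn in the first $i-1$ iterations of the loop. Let $p_i$ be the density of coordinate $i$ under $\mathbb P_{I,Z}$ given $X_{<i}$. Let $q_i$ be the corresponding density under $\mathbb Q_{I,Z}$ given $Y_{<i}$.

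The earlier iterations use only $(I,Z)$, $X_{<i}$ and fresh randomness. Hence $X_i$ has density $p_i$ given $\mathcal F_{i-1}$. Its rank is therefore uniform on $[n]$ and independent of both sorted samples. It follows that $Y_i$ has density $q_i$ given $\mathcal F_{i-1}$. By induction, $Y\sim\mathbb Q_{I,Z}$ given $(I,Z)$, and so $Y\sim\mathbb Q$.

**Step 2. Sampling and running time.** For $j\ge1$, let $\theta_j(x,z)$ be the probability that the distinguished source of $\mathsf T_{x,j,z}$ is matched through the distinguished hub. By (3), the density of $(X,Z)$ on $\{I=j\}$ is
$$\Lambda M\cdot\frac{f(x)\theta_j(x,z)}M\cdot R(x,z),\qquad R(x,z)=\nu(x)\varphi_{s_j}(z-x).\tag{6}$$
We can toss a coin with bias $f(x)\theta_j(x,z)/M$ by evaluating $f$ and simulating $\mathsf T_{x,j,z}$ afresh. To sample $\mathbb P_{j,z}$ given a prefix, draw from $\nu_{s_j,z}$ given that prefix, toss the coin, and repeat until it succeeds.

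Let $\omega(z,x_{<i})$ be the success probability of one trial. By (6), on $\{I=j\}$ the pair $(Z,X_{<i})$ has density $\Lambda M\omega$ with respect to a probability measure. Consequently,
$$\mathbb E[1/\omega;\ I=j]\le\Lambda M.$$

For $j=0$, we draw from $\nu$ and use a coin with bias $f(x)\theta_0(x)/M$, where $\theta_0(x)$ is the probability that a source root $x$ is unmatched. The same argument gives the bound $M$.

One conditional sample thus takes at most $J\Lambda M$ trials in expectation. By Step 1, this also holds for the target samples. Proposition 1 bounds the expected cost of a trial uniformly, and there are at most $2nd$ samples. Wald's identity gives the stated running time.

**Step 3. A grid for the analysis.** Fix $j\ge1$ and work on $\{I=j\}$. Write $s=s_j$ and $\eta=\min\{\eta_0,\sqrt s/d\}$. Partition $\mathbb R$ into cells by the grid $\eta\mathbb Z$, and let $\bar p_i,\bar q_i$ be the averages of $p_i,q_i$ on each cell. Denote the distribution functions of $p_i,q_i,\bar p_i,\bar q_i$ by $P_i,Q_i,\bar P_i,\bar Q_i$. Define
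$$U_i=P_i(X_i),\quad U_i'=Q_i(Y_i),\quad \bar X_i=\bar P_i^{-1}(U_i),\quad \bar Y_i=\bar Q_i^{-1}(U_i).$$
Averaging preserves a distribution function at the grid points, so $\bar X_i$ almost surely lies in the cell of $X_i$. Let $\mathcal E$ be the event that $\bar Y_i$ lies in the cell of $Y_i$ for every $i$.

If this fails at coordinate $i$, then $Q_i(t)$ separates $U_i$ from $U_i'$ for an endpoint $t$ of the cell of $Y_i$. Given $\mathcal F_{i-1}$, the variables $U_i,U_i'$ are order statistics of two independent uniform samples of size $n$, taken at a common independent uniform rank. For a fixed grid point $t$, separation therefore has probability
$$\mathbb E|N_1-N_2|/n\le n^{-1/2},$$
where $N_1,N_2$ are independent $\mathrm{Binomial}(n,Q_i(t))$ variables.

Put $\lambda=n^{1/6}$. Consider the window $[Z_i-\lambda\sqrt s,Z_i+\lambda\sqrt s]$ if $\sqrt s\le D$, and the window $[-\lambda D,\lambda D]$ otherwise. The cells meeting the window have at most $2\lambda\kappa+3\le5\lambda\kappa$ endpoints.

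The probability that $I=j$ and $Y_i$ leaves the window is at most $\Lambda M/\lambda^2$. This follows from Chebyshev's inequality, using the target version of (6) in the first case and $\mathbb Q\le M\nu$ in the second. Thus
$$\Pr(\mathcal E^c,\ I=j)\le d(\Lambda M+5\kappa)\,n^{-1/3}\le\iota/J.\tag{7}$$
If $\nu$ is not standard, we include all of $\{I=0\}$ in $\mathcal E$. The standard case is treated in Step 6.

**Step 4. Three likelihood ratios.** Let $m$ be the density of $Z$ on $\{I=j\}$. Put $\bar W=(\bar X+\bar Y)/2$ and $\bar R(x,z)=\nu^\eta(x)\varphi_s^\eta(z-x)$. Then
$$\iint\bar R\le2\Big(1+\frac{2\eta}{\sqrt{2\pi s}}\Big)^d\le2e .$$
Define
$$H_1=\prod_i\frac{\bar p_i(X_i)}{p_i(X_i)},\qquad H_2=\prod_i\frac{\bar q_i(Y_i)}{q_i(Y_i)},\qquad H_3=\frac{\bar R(\bar W,Z)}{m(Z)\prod_i\sqrt{\bar p_i(\bar X_i)\bar q_i(\bar Y_i)}}.$$
The $i$-th factors of $H_1$ and $H_2$ have conditional mean at most one given $\mathcal F_{i-1}$. Hence $\mathbb E[H_1;I=j]\le1$ and $\mathbb E[H_2;I=j]\le1$.

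Given $\mathcal F_{i-1}$, the variable $\bar W_i$ is an increasing, piecewise affine function of the uniform variable $U_i$. Its derivative is
$$\frac12\Big(\frac1{\bar p_i(\bar X_i)}+\frac1{\bar q_i(\bar Y_i)}\Big)\ge\frac1{\sqrt{\bar p_i(\bar X_i)\bar q_i(\bar Y_i)}}.$$
A change of variables gives, for every measurable $\psi\ge0$,
$$\mathbb E\Bigg[\frac{\psi(\bar W_i)}{\sqrt{\bar p_i(\bar X_i)\bar q_i(\bar Y_i)}}\ \Bigg|\ \mathcal F_{i-1}\Bigg]\le\int_{\mathbb R}\psi .$$
Apply this for $i=d,d-1,\dots,1$, noting that $\bar W_{<i}$ is $\mathcal F_{i-1}$-measurable. Then integrate over $Z$. The result is
$$\mathbb E[H_3;I=j]\le\iint\bar R\le2e.$$

**Step 5. The distance bound.** Log-concavity of $\nu$ and the parallelogram identity give
$$R\Big(\frac{x+y}2,z\Big)\ge e^{\|x-y\|^2/(8s)}\sqrt{R(x,z)R(y,z)}.$$
On $\mathcal E$, we have $\bar p_i(\bar X_i)=\bar p_i(X_i)$, $\bar q_i(\bar Y_i)=\bar q_i(Y_i)$, and $\|\bar W-(X+Y)/2\|_\infty\le\eta$. By (6), $m(Z)\prod_ip_i(X_i)\le\Lambda MR(X,Z)$, and the same holds for $Y$. Therefore, on $\mathcal E\cap\{I=j\}$,
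$$H_3\sqrt{H_1H_2}=\frac{\bar R(\bar W,Z)}{m(Z)\prod_i\sqrt{p_i(X_i)q_i(Y_i)}}\ge\frac{e^{\|X-Y\|^2/(8s)}}{\Lambda M}.\tag{8}$$

By Markov's inequality, each of $H_1$, $H_2$ and $H_3/(2e)$ is at most $3J^2e^v$ on $\{I=j\}$, outside an event of total probability at most $\tau^2e^{-v}$. Since $18e<50$, inequality (8) then gives
$$\|X-Y\|^2\le8s\big[\log(18eJ^4\Lambda M)+2v\big]\le\frac{r_j^2}{J^2L}\big[(J+1)^2L+2v\big]\le(1+\tau)^2(1+v)\,r_j^2 .$$
This proves (2).

**Step 6. Unmatched mass for a standard reference.** Let $\nu=\varphi_1$. On $\{I=0\}$, both $X$ and $Y$ have densities at most $M\varphi_1$. Repeat Steps 3–5 without the variable $z$, taking
$$s=1,\qquad \eta=\eta_0,\qquad R=\varphi_1,\qquad \bar R=\varphi_1^\eta,\qquad m=\Pr(I=0).$$
Use the window $[-\lambda D,\lambda D]$, and replace $\Lambda M$ by $M$. We obtain (7) for $j=0$. Outside an event of probability at most $\tau^2e^{-v}$, we also have $\|X-Y\|^2\le8(L+2v)\le(1+v)r_0^2$ on $\mathcal E\cap\{I=0\}$.

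For the cube, apply $\Phi^{-1}$ to each coordinate, where $\Phi$ is the standard normal distribution function. This preserves all ranks and turns the reference into $\varphi_1$, so the Gaussian argument applies. The bound transfers back because $\Phi$ is $1$-Lipschitz.

In every case, summing (7) over $j$ gives $\Pr(\mathcal E^c)\le\iota$. ∎

### B.5 Proofs of Theorem 1 and Corollaries 1 and 2

*Proof of Theorem 1.* Take $J=\lceil14/\varepsilon\rceil$ and $\iota=\tau$. Theorem 3 with $v=0$ gives
$$\Pr\big(I\ge1,\ \|X-Y\|>(1+\tau)r_I\big)\le2\tau.\tag{9}$$
We have $c(r_j)\le1-w_j$, $c\le1$ and $\mathbb Ew_I=V$. Together with Theorem 2, these facts imply
$$\mathcal T_{c_\varepsilon}\le\mathbb E\,c_\varepsilon(\|X-Y\|)\le1-V+2\tau\le\mathcal T_c+14\tau .$$
The running time follows from Theorem 3, which proves part 1.

For part 2, let $\widehat V$ be the average matched weight at the roots of $\lceil J^2\log(2/\delta)\rceil$ independent source-rooted trees. Each root is drawn from $\mathbb P$ by rejection sampling from $\nu$. Hoeffding's inequality gives $|\widehat V-V|\le\tau$ with probability at least $1-\delta$. Take $\widehat v=1-\widehat V$. The query bound follows from Proposition 1. ∎

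*Proof of Corollary 1.* Below, $C_p$ depends only on $p$ and may change from line to line. Put $\rho=\sqrt{8L}$, $c(r)=\min\{1,(r/\rho)^p\}$ and $\iota=\tau^2/(Md^p)$. Then $r_j^p=\rho^p(1-w_j)$ for all $j$, including $j=0$. Hence $\mathbb Er_I^p=\rho^p(1-V)$.

Define
$$S=\Big(\frac{\|X-Y\|^2}{(1+\tau)^2r_I^2}-1\Big)_+\mathbf 1_{\mathcal E}.$$
Summing (2) over $j=0,\dots,J-1$ gives $\Pr(S>v)\le\tau e^{-v}$. Therefore
$$\mathbb E[\|X-Y\|^p;\mathcal E]\le(1+\tau)^p\Big(\mathbb Er_I^p+\rho^p\,\mathbb E\big[(1+S)^{p/2}-1\big]\Big)\le\rho^p(1-V+C_p\tau).$$
Since $\mathbb P,\mathbb Q\le M\nu$, we also have $\mathbb E\|X-Y\|^{2p}\le C_pMd^p$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $C_p\tau$ to $\mathbb E\|X-Y\|^p$.

Using Theorem 2 and $\rho^p\mathcal T_c\le W_p^p$, we obtain
$$W_p^p\le\mathbb E\|X-Y\|^p\le\rho^p(1-V)+C_p\tau\rho^p\le W_p^p+C_p\tau\rho^p .$$
Thus $(\mathbb E\|X-Y\|^p)^{1/p}$ is within $\rho(C_p\tau)^{1/p}$ of $W_p$. The same holds for $\rho(1-\widehat V)^{1/p}$ whenever $|\widehat V-V|\le\tau$.

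Finally, $\rho^2=\mathcal O(\log J\,\log M)$. Choosing $J=\lceil C_p\varepsilon^{-2p}\rceil$ makes the error at most $\varepsilon\sqrt{\log M}$. Since $M\ge2$, we have $(JM)^{\mathcal O(J^4)}=M^{\mathrm{poly}(1/\varepsilon)}$. ∎

*Proof of Corollary 2.* Take $c=\mathbf 1_{(2r,\infty)}$ and $J=\lceil14/\varepsilon\rceil$, so that $r_j=2r$ for all $j\ge1$. Given an input $x$, draw $z=x+\sqrt{s_{J-1}}\,\xi$, grow the tree from the hub $(J-1,z)$, and predict $1$ with probability $a(o)$. Proposition 1 bounds the cost of a prediction. The classifier is
$$h(x)=\mathbb E\,\alpha_{J-1}\big(x+\sqrt{s_{J-1}}\,\xi\big).$$

This function is continuous, so the suprema in $\mathcal R_r(h)$ are attained at measurable selections. By (1), $1-\alpha_{J-1}\le\beta_{J-1}+\tau$. Apply part 1 of Theorem 2 to both selections with $I=J-1$, and then apply Proposition 1. This gives
$$2\mathcal R_r(h)\le\bar{\mathsf u}+\bar{\mathsf p}+9\tau\le V+12\tau .$$

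Now let $h'$ be any classifier, and let $(X,Y)$ be the coupling produced by Algorithm 1 with $\iota=\tau$. If $\|X-Y\|\le2(1+\tau)r$, an adversary with radius $(1+\tau)r$ can move both points to their midpoint. There the two error probabilities of $h'$ sum to one. By (9),
$$2\mathcal R_{(1+\tau)r}(h')\ge\Pr(I\ge1)-2\tau\ge V-2\tau .$$
Combining the two bounds gives $\mathcal R_r(h)\le\mathcal R^*_{(1+\tau)r}+7\tau\le\mathcal R^*_{(1+\varepsilon)r}+\varepsilon$. ∎
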